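# THE LEAST STRENGTH OF VALID INEQUALITIES FOR STEINER TREES: 8/5 AT TREEWIDTH TWO, 2 AT TREEWIDTH THREE

Claude

*Autonomous unpublished manuscript*

Bertsimas and Teo bounded the performance of a generic primal-dual algorithm by the strength of the valid inequalities it uses. They asked whether the strength 2 obtained for network design improves on planar graphs or on graphs of bounded treewidth. We answer this question for the Steiner tree problem, allowing all valid inequalities. On graphs of treewidth at most two, the supremum of the least strength is exactly 8/5. An inequality of strength below 8/5 can be found in polynomial time, and no smaller constant is possible even on outerplanar graphs. At treewidth three the improvement disappears. The least strength approaches 2 on grids with three rows. Moreover, for every number $k\ge3$ of terminals, the known bound $2-2/k$ is optimal on a cubic graph of treewidth three.

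---

The primal-dual algorithms of Agrawal et al. (1995) and Goemans and Williamson (1995) connect $k$ terminals at a cost within a factor $2-2/k$ of the optimum. Bertsimas and Teo (1998) traced this factor to one valid inequality, which says that the degrees of the terminals add up to at least $k$. In a minimal solution they add up to at most $2k-2$. The largest ratio between the two sides of a valid inequality, over minimal solutions, is its **strength**. Inequalities of smaller strength give a better algorithm. The same parameter governs the local ratio technique (Bar-Yehuda and Rawitz 2005).

Bertsimas and Teo closed with three open problems. The first asks for inequalities of least strength. The third asks whether planarity or bounded treewidth lowers the strength in network design.

There are reasons to expect that it does. Planarity improves primal-dual bounds for feedback problems (Goemans and Williamson 1998) and for node-weighted Steiner trees (Demaine et al. 2014). The edge-weighted Steiner tree problem has an approximation scheme on planar graphs (Borradaile et al. 2009). On series-parallel graphs it has a linear time algorithm (Wald and Colbourn 1983) and an exact formulation with vertex variables (Goemans 1994). Strength, however, also depends on the most expensive minimal solution, which an exact algorithm or formulation does not control.

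The closest lower bounds we know concern the stack model of Borodin et al. (2011), in which edges are examined one at a time and then pruned in reverse order. They proved a bound of 4/3 for Steiner trees, and Kwon, Edmonds and Borodin raised it to $2-O(1/|V|)$ (see also Kwon 2008). Our question is different: the graph belongs to a restricted class and is known in full when the inequality is designed.

Our results are the following.

1. For every $k\ge3$ we construct a cubic graph of treewidth three with $k$ terminals on which no valid inequality has strength below $2-2/k$. We also show that the least strength approaches 2 on grids with three rows, with all terminals on the outer face. Thus planarity and bounded treewidth do not improve the constant 2, even together.
2. We show that every Steiner tree instance of treewidth at most two has a valid inequality of strength below 8/5. The inequality puts fractional weights on the degrees of the nonterminal vertices, and it can be computed in polynomial time.
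3. We construct outerplanar instances whose least strength approaches 8/5.

The Steiner tree problem is given by a 0–1 proper function, so the lower bounds also apply to proper and uncrossable functions. The upper bound is proved for Steiner trees only.

Section 1 defines the least strength and gives a method for bounding it from below. Section 2 treats treewidth three, and Section 3 treats treewidth two. Section 4 lists some open problems.

## 1. THE LEAST STRENGTH OF AN INSTANCE

An instance consists of a connected graph $G=(V,E)$, possibly with parallel edges, and a set $R\subseteq V$ of $k\ge2$ terminals. An edge set is *feasible* if it connects all the terminals. The *minimal solutions* are the trees that contain $R$ and have all their leaves in $R$. We write $\delta(z)$ for the set of edges at a vertex $z$, $\alpha(F)=\sum_{e\in F}\alpha_e$, and $y^+=\max\{y,0\}$.

**Definition 1.** An inequality $\alpha x\ge\beta$ with $\alpha\ge0$ and $\beta>0$ is valid if $\alpha(F)\ge\beta$ for every feasible $F$. Its strength is the maximum of $\alpha(F)/\beta$ over minimal solutions $F$. The *least strength* $\sigma(G,R)$ is the infimum of the strengths of all valid inequalities.

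Negative coefficients would not lower $\sigma$. Suppose those of a valid inequality of strength $\lambda$ add up to $-N$. Supersets of feasible sets are feasible, so $\alpha^+x\ge\beta+N$ is valid. Its strength is at most $(\lambda\beta+N)/(\beta+N)\le\lambda$.

For Steiner trees, Algorithm $\mathcal{PD}$ of Bertsimas and Teo works as follows. At each stage it chooses a valid inequality for the current instance and selects an edge minimizing $c_e/\alpha_e$ over $\alpha_e>0$. It subtracts that multiple of $\alpha$ from the costs $c$ and contracts the edge. Once the selected edges are feasible, it deletes redundant ones in reverse order.

Their Theorem 1 states that if every inequality used has strength at most $\lambda$ for its own instance, then the output costs at most $\lambda$ times the optimum. The following converse is the argument of their Theorem 2.

**Proposition 1.** *Suppose the first inequality used by $\mathcal{PD}$ is determined by $(G,R)$ alone. However the later inequalities are chosen, the worst-case ratio over nonnegative costs is at least $\sigma(G,R)$.*

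**Proof.** Let the first inequality be $\alpha x\ge\beta$, and let $B$ be a minimal solution maximizing $\alpha(B)$. Put $c_e=\alpha_e$ on $B$ and $c_e=\alpha_e+\epsilon$ elsewhere. The first stage selects an edge of $B$, and leaves cost 0 on $B$ and cost $\epsilon$ elsewhere.

Every later valid inequality has a positive coefficient on an unselected edge of $B$. Hence the costs do not change again, and exactly the edges of $B$ are selected. As $\epsilon\to0$, the ratio tends to $\alpha(B)/\min_F\alpha(F)\ge\sigma(G,R)$, where $F$ ranges over feasible sets. □

All our lower bounds compare two random solutions edge by edge. A similar comparison defines the local pooling factor in wireless scheduling (Joo et al. 2009).

**Lemma 1.** *Let $X$ be a random minimal solution, $Y$ a random feasible set, and $Z$ a fixed minimal solution. Suppose that $\mu,\eta\ge0$ and*

$$\Pr(e\in Y)\le\mu\Pr(e\in X)+\eta\,\mathbf 1[e\in Z]\qquad\text{for all }e\in E.$$

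*Then $\sigma(G,R)\ge1/(\mu+\eta)$.*

**Proof.** If $\alpha x\ge\beta$ is valid and has strength $\lambda$, then

$$\beta\le \mathbb E\,\alpha(Y)\le\mu\,\mathbb E\,\alpha(X)+\eta\,\alpha(Z)\le(\mu+\eta)\lambda\beta.\qquad\square$$

For upper bounds we use a weighted form of the usual degree count. A *weighting* is a vector $\omega\in[0,1]^V$ with $\omega_t=1$ for all $t\in R$.

**Lemma 2.** *For every weighting $\omega$ and every minimal solution $F$,*

$$\sum_{z\in V}\omega_z\deg_F(z)\le2\omega(V)-2.$$

**Proof.** The numbers $\deg_F(z)-2$ add up to $-2$ over the vertices of $F$. They are nonnegative at its nonterminal vertices, so multiplying by $\omega_z$ does not increase the sum. Each vertex outside $F$ contributes $-2\omega_z\le0$. □

Taking $\omega=0$ outside $R$ recovers the bound $2-2/k$ on the strength of the inequality of Bertsimas and Teo,

$$\sum_{t\in R}x(\delta(t))\ge k.\tag{1}$$

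## 2. GRAPHS OF TREEWIDTH THREE

In this section we show that inequality (1) cannot be improved in the worst case once treewidth three is allowed.

### 2.1. An Exact Bound for Every Number of Terminals

**Theorem 1.** *For every $k\ge3$ there is an instance with $k$ terminals on a cubic graph of treewidth three such that $\sigma(G,R)=2-2/k$.*

**Proof.** Let $T$ be a tree with $k$ leaves whose other nodes have degree 3. Form $G$ from three copies $T_1,T_2,T_3$ by identifying the three copies of each leaf. These $k$ vertices are the terminals. The graph is simple and cubic, so its treewidth is at least three.

Write $a_1,a_2,a_3$ for the copies of an internal node $a$, and give $a$ the bag $\{a_1,a_2,a_3\}$. For an adjacent leaf $t$, attach the bag $\{a_1,a_2,a_3,t\}$. Join the bags of adjacent internal nodes $a,b$ through

$$\{a_1,a_2,a_3,b_1\},\quad\{a_2,a_3,b_1,b_2\},\quad\{a_3,b_1,b_2,b_3\}.$$

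This is a tree decomposition of width three.

Color the edges of $T$ properly with colors 1, 2, 3. Obtain $\Gamma$ from $G$ by deleting, for each $i$, the edges of color $i$ in $T_i$. We show that $\Gamma$ is a Hamiltonian cycle.

Let $ab$ be an edge of $T$ with $a$ internal, say of color 1. We claim that the edges of $\Gamma$ over $ab$ and over the branch beyond $b$ form a path from $a_2$ to $a_3$. This is clear if $b$ is a leaf. Otherwise, by induction, the other two branches at $b$ give paths from $b_2$ to $b_1$ and from $b_1$ to $b_3$. Adding $a_2b_2$ and $a_3b_3$ proves the claim. The three paths at any internal node form a single cycle. It is Hamiltonian because every vertex has degree 2 in $\Gamma$.

Now permute the colors uniformly at random. The terminals divide $\Gamma$ into $k$ arcs. Delete a uniformly chosen arc to obtain $X$. This is a path through all the terminals with terminal ends, so it is a minimal solution. Each edge lies in $X$ with probability $\frac23(1-\frac1k)$.

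Let $Y$ be a uniformly chosen copy $T_i$. Each edge lies in $Y$ with probability $\frac13$. Lemma 1 with $\eta=0$ gives $\sigma\ge2-2/k$, and (1) gives equality. □

**Remark 1.** For uncrossable functions, restricting the graph achieves even less. Split each vertex of this example into a class of three vertices, one for each incident edge. Set $f(S)=1$ exactly when $S$ is a union of classes that separates two terminal classes. Then $f$ is uncrossable and the feasible sets are unchanged, but the graph is a matching.

### 2.2. Grids with Three Rows

Grids with three rows are planar and have pathwidth at most three.

**Theorem 2.** *For every $\epsilon>0$ there is an instance on a grid with three rows, with all terminals on the outer face, such that $\sigma(G,R)\ge2-\epsilon$.*

**Proof.** Let $m\ge3$, $L\ge1$ and $k=2m$. Number the columns $0,\dots,N$, where $N=2L(k+1)$. For $i=1,\dots,k$, place terminal $t_i$ in column $2Li$, in the top row if $i$ is odd and in the bottom row if $i$ is even. Let $t_i^*$ be the vertex at the other end of that column. Let $\Gamma$ consist of all horizontal edges and the vertical edges of columns 0 and $N$.

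Obtain $X$ from $\Gamma$ by deleting, in each of the two outer rows, the segment between a uniformly chosen pair of consecutive terminals of that row. What remains is the middle row with four attached paths, each ending at a terminal. Thus $X$ is minimal, and each edge of $\Gamma$ lies in $X$ with probability at least $(m-2)/(m-1)$.

Let $Z$ be the path that starts at $t_1$, runs down its column, up the next column, and so on, ending at $t_k$. It is minimal and contains all vertical edges of columns $2L,\dots,2Lk$.

Choose $j$ uniformly from $\{1,\dots,L\}$, and let $Y$ be one of the following two sets, each with probability 1/2.

- $Y_1$ contains the middle row. It joins $t_1$ to that row by going left to column 0 and then down. It joins each other terminal by going $j$ steps left and then taking one vertical edge.
- $Y_2$ contains, for each $i<k$, the horizontal path from $t_i$ to $t_{i+1}^*$, the first $j$ horizontal edges to the right of $t_i^*$, and both vertical edges of column $2Li+j$. It also joins $t_k$ to $t_k^*$ along the outer rows and column $N$.

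The set $Y_1$ is clearly feasible. So is $Y_2$, whose $i$th part connects $t_i$, $t_i^*$ and $t_{i+1}^*$.

The two sets share no edge of $\Gamma$. Indeed, between columns $2Li$ and $2L(i+1)$, the only row that both use is that of $t_{i+1}$. There $Y_2$ stays in the left half and $Y_1$ in the right half. Hence each edge of $\Gamma$ lies in $Y$ with probability at most 1/2.

Every other edge used by $Y$ belongs to $Z$ and is used with probability at most $1/L$. Lemma 1 gives

$$\sigma(G,R)\ge\left(\frac{m-1}{2(m-2)}+\frac1L\right)^{-1},$$

which tends to 2 as $m,L\to\infty$. □

## 3. GRAPHS OF TREEWIDTH TWO

Inequality (1) does not improve at treewidth two, even with the best right-hand side. Take a cycle of length $2k$, with $k\ge3$, on which terminals and nonterminals alternate. Join consecutive nonterminals by chords. On this outerplanar graph, the left-hand side of (1) takes both the values $k$ and $2k-2$ on minimal solutions. In this section we obtain a better inequality by weighting the nonterminals, and we show that it is optimal in the worst case.

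### 3.1. Weighted Degree Inequalities

**Theorem 3.** *If $G$ has treewidth at most two, then there is a weighting $\omega$ for which*

$$\sum_{z\in V}\omega_z\,x(\delta(z))\ge\frac54\,\omega(V)-\frac12\tag{2}$$

*is valid. Such a weighting can be found in polynomial time, and (2) has strength less than $8/5$.*

The proof rests on the next lemma, which we prove in Section 3.2. Put

$$h(y)=\left(y-\tfrac54\right)^+.$$

**Lemma 3.** *Let $G$ have treewidth at most two, and let $F$ be a random minimal solution with any distribution. Let $d(z)=\mathbb E\deg_F(z)$. Define $\varphi(z)=d(z)-\frac54$ for $z\in R$ and $\varphi(z)=h(d(z))$ for $z\notin R$. Then*

$$\sum_{z\in V}\varphi(z)\ge-\frac12.$$

**Proof of Theorem 3.** For a fixed distribution of $F$, the maximum of $\sum_z\omega_z(d(z)-\frac54)$ over weightings is $\sum_z\varphi(z)$. By Lemma 3 and the minimax theorem, a single weighting satisfies

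$$\sum_z\omega_z\left(\deg_F(z)-\tfrac54\right)\ge-\tfrac12\qquad\text{for all minimal }F.\tag{3}$$

The coefficients of (2) are nonnegative, so (2) holds for all feasible sets. By Lemma 2 its strength is at most

$$\frac{8(\omega(V)-1)}{5\omega(V)-2}<\frac85.$$

The constraints (3) are linear in $\omega$. Separating over them is a Steiner tree problem with cost $\omega_a+\omega_b$ on each edge $ab$. This problem is solvable in polynomial time at treewidth two (Wald and Colbourn 1983), so the ellipsoid method finds $\omega$ in polynomial time. □

Contracting edges and discarding loops does not increase treewidth. Theorem 3 therefore applies at every stage of $\mathcal{PD}$.

**Corollary 1.** *With the inequalities (2), which do not depend on the costs, $\mathcal{PD}$ is a polynomial time $8/5$-approximation algorithm for Steiner trees in graphs of treewidth at most two.*

### 3.2. Proof of Lemma 3

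A *two-terminal series-parallel graph* has two distinguished vertices, its *poles*, and is built from single edges by two operations. A series composition joins graphs with poles $u,w$ and $w,v$ that share only $w$. A parallel composition joins two graphs with poles $u,v$ that share only these poles. In both cases the result has poles $u,v$.

We use two standard facts (Duffin 1965, Wald and Colbourn 1983). A graph of treewidth at most two is, up to parallel edges, a subgraph of a 2-tree. A 2-tree is two-terminal series-parallel with the ends of any chosen edge as poles.

Fix $r\in R$ and attach a new nonterminal $r'$ to it. After adding edges that $F$ never uses, we may assume that $G$ is two-terminal series-parallel with poles $r,r'$. The subgraphs arising in its construction are called *pieces*. A vertex of a piece other than a pole is *inner*, and all its edges lie in the piece. The terminal $r$ is never inner. A piece is *loaded* if it has an inner terminal.

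**The states of a piece.** Let $H$ be a piece with poles $u,v$. We regard $F\cap H$ as a graph without isolated vertices. A pole $z$ is *linked* for $H$ if

- $F\cap H$ has an edge at $z$, and
- either $z\in R$ or $F$ has an edge at $z$ outside $H$.

Let $I_z$ be the indicator of this event and $p_z=\mathbb EI_z$. Let $d_z\ge p_z$ be the expected number of edges of $F\cap H$ at $z$.

*Every component of $F\cap H$ contains a linked pole.* If it contains $r$, then $r$ is such a pole. Otherwise the path in $F$ from the component to $r$ leaves it by an edge outside $H$, and this happens at a pole.

Thus $F\cap H$ has at most two components. Let $D$ indicate that it has two, in which case both poles are linked. Let $C$ indicate that it has one and both poles are linked. A bar will denote expectation. If $H$ is loaded, then $F\cap H$ is nonempty, and so

$$I_u+I_v=1+C+D.\tag{4}$$

If $H$ is not loaded, every leaf of $F\cap H$ is a pole. So $F\cap H$ is empty or is a path between the poles. In the second case both poles are linked, since $F$ has no nonterminal leaf. Hence $I_u=I_v=C$ and $D=0$.

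**The induction hypothesis.** For $d\ge p$ put $\psi(d,p)=h(d+p)-h(2p)$. Since $h$ is convex with slopes in $[0,1]$,

$$0\le\psi(d,p)\le d-p,\qquad h(d+y)\ge\psi(d,p)+h(p+y)\quad\text{for }y\ge p.\tag{5}$$

Define

$$\Psi=\sum_{z\text{ inner}}\varphi(z)+\psi(d_u,p_u)+\psi(d_v,p_v),\qquad\Pi=h(2p_u)+h(2p_v).$$

A piece that is not loaded has $\Psi\ge0$. We prove that every loaded piece satisfies

$$\Psi+\Pi\ge-\tfrac14,\tag{A}$$

$$\Psi+\bar D\ge-\tfrac14+\left(\bar C-\tfrac34\right)^+.\tag{B}$$

This implies the lemma. The piece $G$ is loaded and has $D=0$, $p_r=1$ and $d_{r'}=0$. Also $\psi(d_r,1)=d(r)-1=\varphi(r)+\frac14$. So (B) gives $\sum_z\varphi(z)\ge-\frac12$.

A single edge is not loaded. Let $H$ be a loaded piece composed of $H_1$ and $H_2$, and mark their quantities with indices 1 and 2.

**Series composition.** Let $H_1$ have poles $u,w$ and $H_2$ have poles $w,v$. The quantities at $u$ are the same for $H$ and $H_1$, and those at $v$ are the same for $H$ and $H_2$. Let $J$ indicate that $F$ has edges of both $H_1$ and $H_2$ at $w$. Then $C\le J$. Writing $\kappa$ for the number of components of $F\cap H$, we have

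$$\kappa=\kappa_1+\kappa_2-J.\tag{6}$$

If $w\notin R$, then $p^1_w=p^2_w=\bar J$, and we apply the last inequality of (5) twice to $h(d^1_w+d^2_w)$. If $w\in R$, then $p^1_w+p^2_w=1+\bar J$, and we use $\psi(d,p)\le d-p$. This gives

$$\Psi\ge\Psi_1+\Psi_2+\gamma,\qquad\gamma=\begin{cases}h(2\bar J),&w\notin R,\\ \bar J-\frac14,&w\in R.\end{cases}\tag{7}$$

Up to symmetry there are four cases.

*Case 1: neither $H_1$ nor $H_2$ is loaded.* Then $w\in R$, and $\Psi\ge\bar J-\frac14\ge\bar C-\frac14$. Both (A) and (B) follow.

*Case 2: only $H_1$ is loaded, and $w\notin R$.* The pole $v$ is linked for $H$ exactly when $F\cap H_2$ is a path. This happens exactly when $w$ is linked for $H_1$. So $C$, $D$ and $\Pi$ are the same for $H$ and $H_1$, while $\Psi\ge\Psi_1$.

*Case 3: only $H_1$ is loaded, and $w\in R$.* Let $q$ be the probability that $F\cap H_2$ is empty. In that event $u$ is the only linked pole of $H$, so $F\cap H_1$ is connected. It contains the terminal $w$, and hence $C_1=1$. Thus $q\le\bar C_1$.

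By (6), $\bar D=\bar D_1+(1-q)-\bar J$. Using (7) and (B) for $H_1$,

$$\Psi+\bar D\ge-\tfrac14+\left(q-\tfrac34\right)^++\tfrac34-q=-\tfrac14+\left(\tfrac34-q\right)^+.$$

Since $\bar C\le1-q$, this proves (B).

If $J=0$, each component of $F\cap H_1$ is a component of $F\cap H$ that avoids $v$. Then $u$ is linked and $D_1=0$. The pole $u$ is also linked when $D_1=1$. Hence $p_u\ge1-\bar J+\bar D_1$. Using $h(2p_u)\ge p_u-\frac58$, we obtain (A):

$$\Psi+\Pi\ge\left(-\tfrac14-\bar D_1\right)+\left(\bar J-\tfrac14\right)+\left(\tfrac38-\bar J+\bar D_1\right)=-\tfrac18.$$

*Case 4: both are loaded.* By (6), $\bar D=\bar D_1+\bar D_2+1-\bar J$. So (7) and (B) for $H_1,H_2$ give

$$\Psi+\bar D\ge\tfrac12+\gamma-\bar J.$$

By (4), $p_u+p_v\ge1+\bar D$, and therefore $\Pi\ge(2\bar D-\frac12)^+\ge\bar D-\frac14$.

If $w\in R$, then $\Psi+\bar D\ge\frac14$ and $\Psi+\Pi\ge0$, which proves both claims.

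If $w\notin R$, then $\gamma\ge\max\{\bar J-\frac58,\ 2\bar J-\frac54\}$. Hence $\Psi+\bar D\ge\max\{-\frac18,\ \bar J-\frac34\}$, which proves (B) because $\bar C\le\bar J$. Since $\bar D\ge1-\bar J$, we also obtain (A):

$$\Psi+\Pi\ge\left(\bar J-\tfrac34-\bar D\right)+\left(2\bar D-\tfrac12\right)=\bar J+\bar D-\tfrac54\ge-\tfrac14.$$

**Parallel composition.** Let $z$ be a pole. By the definition of a linked pole, it is impossible for exactly one of $I^1_z,I^2_z,I_z$ to equal 1. So each of $p^1_z,p^2_z,p_z$ is at most the sum of the other two. Put

$$s_z=p^1_z+p^2_z+p_z,\qquad\Delta_z=I^1_z+I^2_z-I_z\ge0.$$

Two applications of (5) give

$$h(d^1_z+d^2_z+p_z)\ge\psi(d^1_z,p^1_z)+\psi(d^2_z,p^2_z)+h(s_z).$$

Summing over the two poles,

$$\Psi+\Pi\ge\Psi_1+\Psi_2+h(s_u)+h(s_v).\tag{8}$$

Call $z$ *heavy* if $p_z>\frac58$. For a heavy pole, $s_z\ge2p_z>\frac54$. So (8) can be rewritten as

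$$\Psi\ge\Psi_1+\Psi_2+g_u+g_v,\qquad g_z=\begin{cases}\bar\Delta_z,&z\text{ heavy},\\ h(s_z),&\text{otherwise}.\end{cases}\tag{9}$$

Unless both poles are heavy, $\bar C\le\frac58$ and the last term of (B) vanishes. If neither is heavy, then also $\Pi=0$, and (B) follows from (A). It therefore suffices to prove (A) in general, and (B) with one or two heavy poles.

Note also that $C\le C_1+C_2$. Indeed, if $C=1$, the path between the poles lies in one $H_i$, and both poles are linked for that piece.

*Case 5: only $H_1$ is loaded.* Since $s_z\ge2p^1_z$, (8) gives $\Psi+\Pi\ge\Psi_1+\Pi_1$, proving (A).

Suppose only $u$ is heavy. If $D_1=1$, then either $F\cap H_2$ is empty and $D=1$, or it is a path and $\Delta_u\ge1$. Thus $\Delta_u+D\ge D_1$, and (9) gives $\Psi+\bar D\ge\Psi_1+\bar D_1\ge-\frac14$.

Suppose both poles are heavy. By (4),

$$\Delta_u+\Delta_v+D-D_1=C_1+2C_2-C\ge C_2.$$

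Hence $\Psi+\bar D\ge\Psi_1+\bar D_1+\bar C_2$. Now (B) follows from (B) for $H_1$ and $\bar C\le\bar C_1+\bar C_2$.

*Case 6: both are loaded.* By (B), $\Psi_1+\Psi_2\ge-\frac12-\bar D_1-\bar D_2$. By (4), $s_u+s_v\ge3+\bar D_1+\bar D_2$. So (8) gives $\Psi+\Pi\ge0$, proving (A).

Put $K=D-D_1-D_2$. By (9) and (4),

$$\Psi+\bar D\ge-\tfrac12+\bar K+g_u+g_v,\tag{10}$$

$$K+\Delta_u+\Delta_v=1+C_1+C_2-C\ge1.\tag{11}$$

If both poles are heavy, these give $\Psi+\bar D\ge\frac12$, proving (B).

Suppose only $u$ is heavy. We claim that

$$K+\Delta_u+\tfrac13\left(I^1_v+I^2_v+I_v\right)\ge\tfrac23.\tag{12}$$

This follows from (11) if $\Delta_v=0$ or if $I^1_v=I^2_v=I_v=1$. The only other possibility is $I^1_v=I^2_v=1$ and $I_v=0$, and then we need $K+\Delta_u\ge0$.

In that situation $u$ is the only linked pole of $H$. So $F\cap H$ is connected, and it contains both poles. One of the two pieces, say $H_2$, contains the path between them. Then $D_2=0$ and $I^2_u=1$. If $D_1=1$, then also $I^1_u=1$, and so $\Delta_u\ge1$. This proves (12).

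Finally, $g_v=h(s_v)\ge\frac13(s_v-\frac54)$. Taking expectations in (12) and substituting in (10) gives

$$\Psi+\bar D\ge-\tfrac12+\tfrac23-\tfrac5{12}=-\tfrac14.$$

This completes the induction. □

### 3.3. An Outerplanar Example

We now show that no other choice of valid inequalities improves the constant in Theorem 3.

**Theorem 4.** *For every $\epsilon>0$ there is an instance on an outerplanar graph with $\sigma(G,R)\ge8/5-\epsilon$.*

**Proof.** Fix $n\ge3$ and $L\ge2$. A *fan* consists of a path with $L$ edges, called the *rim*, and a *center* joined to every rim vertex by a *spoke*. Its $j$th triangle consists of the $j$th rim edge and the two spokes at the ends of that edge.

**The graph.** It has three kinds of parts.

- For $i=1,\dots,n$, take two fans with a common center $u_i$. The upper rim runs from $a_i$ to $a_i'$, and the lower rim from $b_i$ to $b_i'$. Add a terminal $t_i$ adjacent to $a_i'$ and $u_i$.
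- For $i<n$, add a path $P_i$ from $u_i$ to $a_{i+1}$ and a path $Q_i$ from $b_i'$ to $b_{i+1}$, each with $2L$ interior vertices. Join corresponding interior vertices by *rungs*, numbered $1,\dots,2L$ in order. This forms the $i$th ladder.
- Add the edge $a_1b_1$ and a terminal $t_{n+1}$ adjacent to $b_n'$ and $u_n$.

Let $A_i$ be the path from $a_i$ to $t_i$ along the upper rim. Let $W$ be the path from $b_1$ to $t_{n+1}$ along the lower rims and the $Q_i$. The edges other than spokes and rungs form a Hamiltonian cycle $\Gamma$, in the order

$$b_1a_1,\ A_1,\ t_1u_1,\ P_1,\ A_2,\ \dots,\ P_{n-1},\ A_n,\ t_nu_n,\ u_nt_{n+1},\ W\text{ reversed}.$$

The spokes and rungs are noncrossing chords of $\Gamma$, so the graph is outerplanar.

Call an edge between a terminal and a center a *short edge*. Call the upper fans and the last lower fan *major*, and the other lower fans *minor*.

Choose $j$ uniformly from $\{1,\dots,L\}$. For a spoke $e$, let $\tau_e$ be the probability that it lies in the $j$th triangle of its fan. To *detour* in a fan is to replace its $j$th rim edge by the two spokes of that triangle.

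**The random minimal solution $X$.** Independently choose $\ell$ uniformly from $\{1,\dots,n-1\}$. Modify $\Gamma$ in one of three ways.

1. With probability $3/5$, delete the arc between the consecutive terminals $t_\ell$ and $t_{\ell+1}$. The result is a path with terminal ends.
2. With probability $3/10$, delete all short edges and detour in every major fan. This gives a cycle through all the centers, with each terminal at the end of a path hanging from a center. Then delete the arc of this cycle between the consecutive centers $u_\ell$ and $u_{\ell+1}$. Both keep degree at least 2.
3. With probability $1/10$, delete all short edges and detour in every minor fan. The result is a path from $t_1$ through $u_1,\dots,u_{n-1}$ to $t_{n+1}$, with $P_i\cup A_{i+1}$ hanging from $u_i$ for each $i<n$. The vertex $u_n$ is unused.

In each case $X$ is a tree that contains all terminals and has only terminal leaves.

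A given rim edge is replaced by a detour for at most one value of $j$. Once the case and $j$ are fixed, a given edge lies in the deleted arc for at most one value of $\ell$. These two losses reduce the probability of any edge by at most the factor

$$\rho=\left(1-\frac1L\right)\left(1-\frac1{n-1}\right).$$

**The random feasible set $Y$.** In each fan, mark one of the two spokes of the $j$th triangle uniformly at random. Thus a spoke $e$ is marked with probability $\tau_e/2$. Let $Y$ be one of four sets.

1. With probability $3/8$: all $A_i$, all $P_i$, the marked spokes of the upper fans, and $u_nt_{n+1}$.
2. With probability $1/4$: $W$, $a_1b_1$, all $A_i$, and in each ladder rung $L+j$ with the part of $P_i$ from that rung to $a_{i+1}$.
3. With probability $1/8$: $W$, the edges $t_iu_i$ for $i\le n$, and the marked spokes of the lower fans.
4. With probability $1/4$: $W$, the edges $t_iu_i$ for $i\le n$, the marked spoke of the last lower fan, and in each ladder rung $j$ with the part of $P_i$ from $u_i$ to that rung.

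The first set joins consecutive terminals, and each of the others joins every terminal to $W$. So $Y$ is feasible. No edge of $P_i$ can occur in both the second and the fourth set.

**The comparison.** The construction gives the following bounds.

| Edge $e$ | $\Pr(e\in X)$ is at least | $\Pr(e\in Y)$ is at most |
|---|---|---|
| short edge | $3\rho/5$ | $3/8$ |
| other edge of $\Gamma$ | $\rho$ | $5/8$ |
| spoke of a major fan | $3\rho\tau_e/10$ | $3\tau_e/16$ |
| spoke of a minor fan | $\rho\tau_e/10$ | $\tau_e/16$ |
| rung | $0$ | $1/(4L)$ |

In each of the first four rows, the last entry is $5/(8\rho)$ times the middle one.

It remains to find a minimal solution $Z$ containing every rung. Each ladder has an even number of rungs, so it contains a path from $u_i$ to $a_{i+1}$ that zigzags through all of them. Combine these paths with $A_2,\dots,A_n$ and all the short edges. The result is a path $Z$ from $t_1$ to $t_{n+1}$ through every terminal. Lemma 1 now gives

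$$\sigma(G,R)\ge\left(\frac5{8\rho}+\frac1{4L}\right)^{-1},$$

which tends to $8/5$ as $n,L\to\infty$. □

Combining Theorems 2–4 with Proposition 1, Corollary 1 and inequality (1), we obtain the answer to the question of Bertsimas and Teo for Steiner trees.

**Corollary 2.** *The supremum of $\sigma(G,R)$ over Steiner tree instances of treewidth at most $w$ is $8/5$ for $w=2$ and is $2$ for every $w\ge3$. The values are the same if $G$ must also be planar. On each of these classes, they are also the best worst-case ratios attainable by $\mathcal{PD}$ when its first inequality is chosen deterministically and without reference to the costs.*

## 4. CONCLUDING REMARKS AND OPEN PROBLEMS

The Steiner tree problem is solvable in polynomial time on all the families constructed here. The lower bounds therefore measure a limit of the method and not the complexity of the problem. A stronger formulation cannot remove that limit, since every valid inequality has been allowed. Neither can coordination among the later stages, or a better deletion step: in Proposition 1 the algorithm selects the expensive tree and nothing else.

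Three questions remain.

1. Does the bound 8/5 extend to Steiner forests, or to all 0–1 proper functions, at treewidth two? Our results place the worst case between 8/5 and 2. The proof of Lemma 3 uses the connectedness of a minimal solution.
2. Which minor-closed classes have least strength bounded away from 2? By Theorems 1 and 2, such a class contains only finitely many grids with three rows and only finitely many of the graphs of Section 2.1.
3. Proposition 1 chooses the costs after the first inequality is known. Can inequalities drawn at random, without reference to the costs, give an expected ratio bounded away from 2 on planar graphs?

## REFERENCES

AGRAWAL, A., P. KLEIN, AND R. RAVI. 1995. When Trees Collide: An Approximation Algorithm for the Generalized Steiner Problem on Networks. *SIAM J. Comput.* **24,** 440–456.

BAR-YEHUDA, R. AND D. RAWITZ. 2005. On the Equivalence between the Primal-Dual Schema and the Local Ratio Technique. *SIAM J. Discrete Math.* **19,** 762–797.

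BERTSIMAS, D. AND C.-P. TEO. 1998. From Valid Inequalities to Heuristics: A Unified View of Primal-Dual Approximation Algorithms in Covering Problems. *Opns. Res.* **46,** 503–514.

BORODIN, A., D. CASHMAN, AND A. MAGEN. 2011. How Well Can Primal-Dual and Local-Ratio Algorithms Perform? *ACM Trans. Algorithms* **7**(3).

BORRADAILE, G., P. KLEIN, AND C. MATHIEU. 2009. An $O(n\log n)$ Approximation Scheme for Steiner Tree in Planar Graphs. *ACM Trans. Algorithms* **5**(3).

DEMAINE, E., M. HAJIAGHAYI, AND P. KLEIN. 2014. Node-Weighted Steiner Tree and Group Steiner Tree in Planar Graphs. *ACM Trans. Algorithms* **10**(3).

DUFFIN, R. J. 1965. Topology of Series-Parallel Networks. *J. Math. Anal. Appl.* **10,** 303–318.

GOEMANS, M. X. 1994. The Steiner Tree Polytope and Related Polyhedra. *Math. Programming* **63,** 157–182.

GOEMANS, M. X. AND D. P. WILLIAMSON. 1995. A General Approximation Technique for Constrained Forest Problems. *SIAM J. Comput.* **24,** 296–317.

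GOEMANS, M. X. AND D. P. WILLIAMSON. 1998. Primal-Dual Approximation Algorithms for Feedback Problems in Planar Graphs. *Combinatorica* **18,** 37–59.

JOO, C., X. LIN, AND N. B. SHROFF. 2009. Understanding the Capacity Region of the Greedy Maximal Scheduling Algorithm in Multihop Wireless Networks. *IEEE/ACM Trans. Networking* **17,** 1132–1145.

KWON, H. 2008. Improved Results on Models of Greedy and Primal-Dual Algorithms. M.Sc. Thesis, York University.

KWON, H., J. EDMONDS, AND A. BORODIN. A Faster Approximate Minimum Steiner Tree Algorithm & Primal-Dual and Local-Ratio Greedy Algorithms. Manuscript.

WALD, J. A. AND C. J. COLBOURN. 1983. Steiner Trees, Partial 2-Trees, and Minimum IFI Networks. *Networks* **13,** 159–167.
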